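# Mismatch versus Coverage: A Sharp Threshold for Federated Reasoning with Differently Pretrained Linear Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reasoning, frozen models with private demonstrations repeatedly answer a server's queries, and the server merges their answers. The convergence theorem for FERA (Wang et al., 2026) assumes that all clients share one pretrained model. We determine how far convergence extends without this assumption, for noiseless linear regression in dimension $d$ with worst-case data. Each of $L\ge3$ clients fits its prompt by minimum-norm least squares, in a geometry that is set by pretraining and lies within $\delta$ of the Euclidean one. The clients' questions jointly cover every direction with weight at least $\mu\le1/2$.

If $\delta<\sqrt\mu$, the minimax error after $K$ rounds lies between $(1-o(1))\rho^K$ and $3\rho^K$ as $d\to\infty$. Here $\rho$ is a conformal invariant of an explicit planar set, and $\log(1/\rho)=\Theta(\sqrt\mu-\delta)$. An accelerated uniform average attains this rate. If $\delta\ge\sqrt\mu$, a server that sees only answers needs $\Theta(d)$ rounds to halve its error. For fixed $K$, the lower bounds survive $o(d^2)$ bits of label-independent uncertainty scores. With FERA's one-layer clients, every answer-only server has an error floor of order $\min\{1,\delta/\sqrt\mu\}$, and exact relabeling replaces this floor by the same threshold.

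## 1 Introduction

Training-free federated methods let organizations combine private examples without exchanging model parameters. In Fed-ICL (Wang et al., 2025) and FERA (Wang et al., 2026), a server broadcasts tentative answers to its queries. Each client uses them to relabel its own questions, and then answers the queries again. FERA adds uncertainty weights and server-side critique, because clients know different domains and so are reliable on different queries.

Since no parameters are exchanged, clients are free to run different models. FERA's theory does not cover this case. Its clients share a single linear self-attention (LSA) model and a single question distribution, and its authors leave mixed deployments for future work. One might hope that a careful server can correct for modest differences between the models.

> When clients differ in both data and pretraining, how much model mismatch can the best aggregation rule tolerate, and how many rounds does it need?

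We answer this question for noiseless linear regression with worst-case data, $L\ge3$ clients, coverage $\mu\le1/2$ and mismatch $\delta$. The first three results concern clients that fit their prompts to convergence.

- **A sharp threshold.** A dimension-free number of rounds suffices exactly when $\delta<\sqrt\mu$. At coverage $0.01$, a mismatch of $10\%$ already forces $\Omega(d)$ rounds on every answer-only server.
- **The exact rate.** Below the threshold and in high dimension, we determine the minimax error after $K$ rounds up to a factor $3+o(1)$. A server that sees only the uniform average of the replies attains the optimal rate.
- **A limit on uncertainty scores.** The lower bounds cover randomized servers with side information. At or above the threshold, halving the error with $B_0$ bits of label-independent scores takes $\Omega(\min\{d,d^2/B_0\})$ rounds.
- **One-layer clients.** With the LSA clients of FERA's analysis, no answer-only server converges to the truth once $\delta>0$. If relabeling is made exact, the threshold is again $\sqrt\mu$.

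## 2 Related Work

The guarantees for Fed-ICL and FERA use the trained LSA model of Zhang et al. (2024), with one preconditioner shared by all clients. Afonin and Karimireddy (2022) show that particular distillation schemes between different models degrade under data heterogeneity. Liu et al. (2026) and Liu (2026) identify disagreement between client preconditioners as a source of aggregation error, and propose to align them. With a common geometry, accelerated rates for distributed quadratic problems are well understood (Arjevani and Shamir, 2015; Azizan-Ruhi et al., 2019).

The closest lower bounds concern a single matrix. Azizian et al. (2020) derive optimal rates from the shape of its spectrum. Dereziński et al. (2026) show that, without access to the transpose, even a perfectly conditioned system needs linearly many matrix–vector products. These results do not settle our question. Our server has separate access to $L$ matrices, each of which is nearly symmetric and easy to handle on its own, and it also receives scores. We construct clients for which these advantages are useless, at exactly the point where averaging fails. Appendix A credits the techniques we use.

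## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb D(z,r)$ for a closed disc, and $C,c>0$ for absolute constants. Throughout,
$$L\ge3,\qquad 0<\mu\le\tfrac12,\qquad 0\le\delta<1,\qquad \alpha=\arcsin\sqrt\mu,\qquad \beta=\arcsin\delta .$$

**Client-side data.** Client $i$ holds $N$ demonstrations $(x^i_j,\theta^\top x^i_j)$, where $\theta\in\mathbb R^d$ and $\|\theta\|\le1$. Let $\Lambda_i=\frac1N\sum_jx^i_j(x^i_j)^\top$. Let $S_i$ be the span of the client's questions, and $P_i$ the orthogonal projection onto $S_i$.

**Client-side models.** Pretraining gives client $i$ a symmetric matrix $\Gamma_i$, unknown to the server, with $\|\Gamma_i-I\|\le\delta$. A prompt $(x_j,y_j)_{j\le n}$ yields a linear predictor in one of two ways.

- A *one-layer client* returns $\Gamma_i^{-1}\frac1n\sum_jx_jy_j$. This is the LSA model in FERA's analysis.
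- A *converged client* returns the least-squares fit $w$ that minimizes $w^\top\Gamma_iw$. This is the limit of applying the one-layer model repeatedly to its residuals with a small step, a form of preconditioned gradient descent (cf. Ahn et al., 2023). It is also the vanishing-noise posterior mean under the prior $N(0,\Gamma_i^{-1})$.

**Coverage.** For converged clients we assume $\frac1L\sum_iP_i\succeq\mu I$. For one-layer clients we assume $\Lambda_i\preceq I$ and $\frac1L\sum_i\Lambda_i\succeq\mu I$. In both cases the pooled data determine $\theta$.

**Server-side data.** The server has fixed queries $q_1,\dots,q_M$ that span $\mathbb R^d$. In each round it broadcasts answers $a_1,\dots,a_M$ of its choice. As in FERA's analysis, each client relabels its questions using this context. It then answers the queries using its original and relabeled demonstrations together.

Let $v$ be the least-squares fit to the broadcast answers. The server can make $v$ any vector. A converged client relabels by $v$, so its new predictor is
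$$\tfrac12\Pi_i(\theta+v),\tag{1}$$
where $\Pi_i$ is the projection with kernel $S_i^\perp$ and range $\Gamma_i^{-1}S_i$. A one-layer client has the new predictor
$$\tfrac12\Gamma_i^{-1}\Lambda_i\big(\theta+\Gamma_i^{-1}\bar q\big),\qquad \bar q=\tfrac1M\textstyle\sum_ma_mq_m.\tag{2}$$
We also consider one-layer clients with *exact relabeling*. They label their questions by $v$, which gives
$$\tfrac12\Gamma_i^{-1}\Lambda_i(\theta+v).\tag{3}$$
Because the queries span $\mathbb R^d$, receiving a client's answers is equivalent to receiving its predictor. We call this vector the client's *reply*.

**Uncertainty scores.** The server may also receive two strings.

- The first has $B_0$ bits and is any function of the models, the local questions and the queries. It does not depend on the labels.
- The second has $B_1$ bits and is any function of the whole instance and the server's randomness.

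A converged client's posterior variance at $q$ is $q^\top(I-\Pi_i)\Gamma_i^{-1}q$, which depends on neither the labels nor the round. Entropy scores derived from it, sent with $\ell$ bits each, therefore fit in $B_0=LM\ell$. Adaptive, label-dependent messages count toward $B_1$.

**Minimax error.** The server knows $\mu$ and $\delta$, may randomize, and has unlimited computation. After $K\ge1$ rounds it outputs $\hat\theta$. Define
$$\mathcal E_K=\inf\ \sup\ \big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}.$$
The infimum is over servers and the functions defining the two strings. The supremum is over all $N$, questions, models and $\theta$ that satisfy the assumptions above.

## 4 Federated Reasoning under Mixed Pretraining

Both the algorithm and the lower bound come from the planar set
$$\Omega=\bigcup_{\mu\le p\le1}\mathbb D\Big(p,\ \tan\beta\,\sqrt{p(1-p)}\Big).$$
It is compact. It is also convex, because the radius is concave in $p$. The disc centered at $p$ contains $0$ exactly when $p\le\sin^2\beta$, so
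$$0\in\Omega\iff\delta\ge\sqrt\mu .$$

Let $E$ be a compact convex set with more than one point and $0\notin E$. Let $\Phi_E$ map the exterior of $E$ conformally onto the exterior of the unit disc, with $\Phi_E(\infty)=\infty$ and $\Phi_E'(\infty)>0$. Put $\rho(E)=1/|\Phi_E(0)|$. We set $\rho=\rho(\Omega)$ if $\delta<\sqrt\mu$, and $\rho=1$ otherwise. For $\delta=0$ this gives the familiar rate $(1-\sqrt\mu)/(1+\sqrt\mu)$.

### 4.1 Accelerated Uniform Averaging

Write the replies (1) or (3) as $\frac12A_i(\theta+v)$, and let $\bar A=\frac1L\sum_iA_i$.

> **Algorithm 1.** The input is a real polynomial $f(z)=1-\sum_{k=1}^Kc_kz^k$.
> 1. In round 1, broadcast $v=0$. Let $y_1$ be twice the average reply.
> 2. In round $k=2,\dots,K$, broadcast $v=y_{k-1}$. Let $y_k$ be twice the average reply, minus $y_1$.
> 3. Output $\hat\theta=\sum_kc_ky_k$.

Since $y_k=\bar A^k\theta$, the error is $\theta-\hat\theta=f(\bar A)\theta$. For converged clients, the numerical range of $\bar A$ lies in $\Omega$. We therefore take $f$ to be a normalized Faber polynomial of $\Omega$ (Lemma B.1).

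### 4.2 Clients That Defeat Every Aggregation Rule

**Stage 1: Realizing a point.** For each $z\in\Omega$, we build three-dimensional clients whose average has eigenvalue $z$ in a direction $e$. Any $K$ rounds of comparing and recombining their separate replies affect $e$ only through a polynomial in $z$ of degree at most $K$.

**Stage 2: Combining points.** We take a direct sum over the points that certify the best polynomial approximation on $\Omega$. This makes the rate of Algorithm 1 unbeatable within the span of the replies.

**Stage 3: Hiding coordinates.** We replace each coordinate by a large, randomly rotated block. Broadcasts outside the span of earlier replies are then of little use, and so are the scores.

> **Illustrative example.** Suppose $\delta=\sqrt\mu$. Let $h_1,\dots,h_L$ be equally spaced unit vectors in the plane orthogonal to $e$. Client $i$ has a demonstration along $\sqrt\mu\,e+\sqrt{1-\mu}\,h_i$, and another along the in-plane direction orthogonal to $h_i$. Its model tilts the first direction onto $h_i$. Every reply is then orthogonal to $e$, although the data determine $\theta^\top e$. After Stage 3, recovering this component amounts to inverting an unknown rotation using forward products only.

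### 4.3 Theoretical Analysis

**Theorem 4.1.** Consider converged clients, and let $K\ge1$.

1. In every dimension, Algorithm 1 has error at most $\min\{1,3\rho^K\}$, without using scores.
2. If $\delta<\sqrt\mu$, then $e^{-11(\sqrt\mu-\delta)}\le\rho\le e^{-(\sqrt\mu-\delta)/8}$ and
$$\mathcal E_K^2\ \ge\ \rho^{2K}\Big(1-C\,\frac{K^3+K^2\sqrt{B_0}+KB_1}{d}\Big).\tag{4}$$
3. If $\delta\ge\sqrt\mu$, then
$$\mathcal E_K^2\ \ge\ 1-C\,\frac{K+\sqrt{KB_0}+B_1}{d}.\tag{5}$$

The theorem has two implications. Below the threshold, acceleration is never lost: mismatch replaces $\sqrt\mu$ by $\sqrt\mu-\delta$ in the exponent, up to constants. At the threshold, the best server abruptly becomes almost no better than outputting zero.

**Theorem 4.2.** Consider one-layer clients.

1. Suppose the replies are (2), $d\ge3$ and $B_0=B_1=0$. Then
$$\mathcal E_K\ge\tfrac1{11}\min\{1,\delta/\sqrt\mu\}\ \text{ for all }K,\qquad \mathcal E_{d+1}\le\min\{1,2\delta/\sqrt\mu\}.$$
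2. Suppose relabeling is exact. Then (4) holds for $\delta<\sqrt\mu$, and (5) holds for $\delta\ge\sqrt\mu$. For $\delta<\sqrt\mu$, Algorithm 1 has error at most $3e^{-K(\sqrt\mu-\delta)/8}$.

Part 1 shows that FERA's convergence theorem cannot be extended to mixed pretraining by changing how answers are aggregated. The floor holds with noiseless labels and any number of queries and rounds. Both theorems are proved in Appendix B.

## 5 Consequences

We draw three conclusions for converged clients.

**RQ1. How many rounds are needed?** Fix $0<\varepsilon\le1/2$, and let $K(\varepsilon)$ be the least $K\ge1$ with $\mathcal E_K\le\varepsilon$. Suppose $\delta<\sqrt\mu$, $B_0=o(d^2)$ and $B_1=o(d)$. For all large $d$, Theorem 4.1 gives
$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}\le K(\varepsilon)\le\Big\lceil\frac{\log(3/\varepsilon)}{\log(1/\rho)}\Big\rceil,
\qquad\text{so}\qquad K(\varepsilon)=\Theta\Big(\frac{\log(1/\varepsilon)}{\sqrt\mu-\delta}\Big).$$
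If instead $\delta\ge\sqrt\mu$ and $B_1\le cd$, then
$$c\min\{d,\ d^2/B_0\}\le K(\varepsilon)\le d+1.$$
For the upper bound, broadcast $0$ and then a basis. This reveals every $\Pi_i\theta$ and every $\Pi_i$. The kernels $S_i^\perp$ intersect trivially, so $\theta$ is determined.

**RQ2. What do uncertainty weights and cross-client comparison add?** In the worst case they improve neither the threshold nor the rate, as long as $B_0=o(d^2)$ and $B_1=o(d)$. Take a constant number of clients, $M=O(d)$ queries and posterior-variance scores with $O(\log d)$ bits each. At or above the threshold, every server then needs $\Omega(d/\log d)$ rounds.

**RQ3. Are both kinds of heterogeneity needed?** Yes. If the clients share one domain, coverage forces $S_i=\mathbb R^d$. Then $\Pi_i=I$, and one round suffices.

If they share one model $\Gamma$, then $\bar A$ is self-adjoint for the $\Gamma$-inner product. Using $P_i\Pi_i=P_i$,
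$$x^\top\Gamma\Pi_ix=(\Pi_ix)^\top\Gamma(\Pi_ix)\ge(1-\delta)\|P_ix\|^2.$$
Hence the spectrum of $\bar A$ lies in $[\mu\frac{1-\delta}{1+\delta},1]$. A Chebyshev polynomial in Algorithm 1 then converges at a dimension-free rate for every $\delta<1$.

## 6 Conclusion

In noiseless linear federated reasoning, aggregation can compensate for differences in pretraining in a dimension-free number of rounds exactly when the mismatch is below the square root of the coverage. For converged clients, we also identified the optimal rate.

The lower bounds are worst-case and do not describe typical data. Bound (4) needs $d\gg K^3$. For one-layer clients with exact relabeling, we determine the exponent only up to a constant factor. Reasoning traces are covered only insofar as they fit within $B_0$ and $B_1$. Some such restriction is necessary, since a client that can report $P_i(\theta+v)$ returns the problem to $\delta=0$. Beyond the threshold, fast convergence in the worst case therefore requires changing what the clients send.

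## A Additional Related Work

**Polynomial methods.** Iterating oblique projections is closely related to Kaczmarz's method with a mismatched adjoint, whose convergence is studied by Lorenz et al. (2018). Our upper bound applies Beckermann's (2005) estimate for Faber polynomials. The choice of points in Lemma B.5 is the classical optimality certificate for Chebyshev approximation (Rivlin and Shapiro, 1961). The construction in Lemma B.4 is inspired by the canonical form for two projections (Halmos, 1969).

**Oracle lower bounds.** Reducing arbitrary algorithms to Krylov methods goes back to Nemirovsky (1992). Chewi et al. (2023) give a randomized version using rotation invariance. Our treatment of scores runs many instances with the same advice, an idea we take from lower bounds for function inversion (Chung et al., 2020). The product $KB_0$ in (5) parallels Yao's (1990) trade-off for inverting permutations.

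## B Proofs in Section 4

### B.1 Preliminaries for the Proofs

The numerical range of $A$ is $W(A)=\{x^*Ax:x\in\mathbb C^d,\ \|x\|=1\}$. Call a polynomial $f$ *admissible* if $\deg f\le K$ and $f(0)=1$. Let $\eta_K(E)$ be the minimum of $\max_E|f|$ over admissible complex $f$.

Let $E$ be compact and convex with more than one point. Its Faber polynomial $F_K$ is the polynomial part of $\Phi_E^K$ at infinity. We use two published facts.

- If $W(A)\subseteq E$, then $\|F_K(A)\|\le2$ (Beckermann, 2005).
- If $z\notin E$, then $|F_K(z)-\Phi_E(z)^K|\le1$ (Kövari and Pommerenke, 1967).

**Lemma B.1.** Suppose also that $0\notin E$ and that $E$ is symmetric about the real axis. Then $\eta_K(E)\ge\rho(E)^K$. Moreover, there is a real admissible $f$ such that $\|f(A)\|\le\min\{1,3\rho(E)^K\}$ whenever $W(A)\subseteq E$.

*Proof.* The first claim is the maximum principle for $f/\Phi_E^K$ outside $E$. For the second, put $x=\rho(E)^K$. If $x\ge1/3$, take $f=1$. Otherwise take $f=F_K/F_K(0)$, which is real by symmetry. The two facts give $\|f(A)\|\le2x/(1-x)\le3x$. ∎

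Taking $A$ to be a scalar shows that $\rho(E)=\lim_K\eta_K(E)^{1/K}$. In particular, $\rho(E)$ is nondecreasing in $E$.

### B.2 Numerical Ranges and the Size of $\rho$

Define $\Omega'=\bigcup_{\mu\le p\le1}\mathbb D(p,\delta\sqrt p)$. This set is also compact and convex.

**Lemma B.2.** For converged clients, $W(\bar A)\subseteq\Omega$. For one-layer clients with exact relabeling, $W((1-\delta^2)\bar A)\subseteq\Omega'$.

*Proof.* Let $x$ be a complex unit vector.

*Converged clients.* Put $y=\Pi_ix$ and $p_i=\|P_ix\|^2$. Since $\Gamma_iy\in S_i$,
$$\|(I-P_i)y\|\le\|y-\Gamma_iy\|\le\delta\|y\|.$$
Hence $\|(I-P_i)y\|\le\tan\beta\,\|P_iy\|$. Also $P_iy=P_ix$, because $x-y\in S_i^\perp$. Therefore
$$|x^*\Pi_ix-p_i|=|x^*(I-P_i)y|\le\tan\beta\,\sqrt{p_i(1-p_i)}.$$
Now average over $i$ and use concavity. The mean of the $p_i$ lies in $[\mu,1]$.

*One-layer clients.* The eigenvalues of $(1-\delta^2)\Gamma_i^{-1}$ lie in $[1-\delta,1+\delta]$. Write this matrix as $I+E_i$, with $\|E_i\|\le\delta$. Put $p_i=x^*\Lambda_ix$. Since $\Lambda_i\preceq I$, we have $|x^*E_i\Lambda_ix|\le\delta\|\Lambda_ix\|\le\delta\sqrt{p_i}$. Average as before. ∎

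**Lemma B.3.** If $\Delta=\sqrt\mu-\delta>0$, then $e^{-11\Delta}\le\rho\le\rho(\Omega')\le e^{-\Delta/8}$.

*Proof.* **Bound $\rho$ by $\rho(\Omega')$.** For $p\ge\mu$ we have $\tan\beta\sqrt{1-p}\le\tan\beta\cos\alpha\le\delta$. Thus $\Omega\subseteq\Omega'$.

**Bound $\rho(\Omega')$ from above.** Put $\sigma=\sqrt\mu$ and $x_0=\sigma\Delta$. Take $x+\mathrm iy\in\mathbb D(p,\delta\sqrt p)$. The leftmost point $l=p-\delta\sqrt p$ of this disc satisfies
$$l-x_0=(\sqrt p-\sigma)(\sqrt p+\sigma-\delta)\ge\sqrt p\,(\sqrt p-\sigma)\ge0.$$

- If $\sqrt p\le2\sigma$, then $y^2\le2\delta\sqrt p\,(x-l)\le4\sigma^2(x-x_0)$.
- If $\sqrt p>2\sigma$, then $y^2\le\sigma^2p\le2\sigma^2(l-x_0)\le4\sigma^2(x-x_0)$.

Also $0\le x-x_0\le2$. So $\Omega'$ lies in the ellipse with center $2+x_0$, real semi-axis $2$ and imaginary semi-axis $b=\sqrt8\,\sigma\le2$.

The inverse of this ellipse's exterior map is $w\mapsto2+x_0+\frac{2+b}2w+\frac{2-b}{2w}$. Solving for the preimage of $0$ gives
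$$\frac1{\rho(\Omega')}\ge\frac{2+x_0+\sqrt{(2+x_0)^2-4+b^2}}{2+b}\ge1+\frac{x_0}{\sqrt{b^2+4x_0}+b}\ge1+\frac\Delta7\ge e^{\Delta/8}.$$

**Bound $\rho$ from below.** Put $\phi=\pi/4-\alpha$ and $\phi'=\phi+\beta<\pi/4$. Define
$$\psi(w)=\frac{(\cos\phi'-w\sin\phi')(\cos\phi-w^{-1}\sin\phi)}{2\cos\beta}.$$
For $|w|=1$, let $p=\frac12|\cos\phi-w\sin\phi|^2$. Then $p\in[\mu,1]$ and $\frac12|\sin\phi+w\cos\phi|^2=1-p$. Moreover,
$$\cos\phi'-w\sin\phi'=\cos\beta\,(\cos\phi-w\sin\phi)-\sin\beta\,(\sin\phi+w\cos\phi).$$
It follows that $|\psi(w)-p|=\tan\beta\sqrt{p(1-p)}$, so $\psi(w)\in\Omega$.

Suppose $\phi'>0$, so that $\psi(\cot\phi')=0$. For admissible $f$, apply the maximum principle to $w^{-K}f(\psi(w))$ on $|w|\ge1$. This gives $\eta_K(\Omega)\ge\tan^K\phi'$, which also holds trivially for $\phi'=0$. By convexity of the tangent,
$$\rho\ge\tan\phi'\ge1-2(\alpha-\beta)\ge1-3\Delta.$$
This proves the claim when $\Delta\le1/6$. For larger $\Delta$, the inclusion $[\frac12,1]\subseteq\Omega$ gives $\rho\ge3-2\sqrt2>1/6\ge e^{-11\Delta}$. ∎

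### B.3 The Hard Clients

A *seed* in $\mathbb R^s$ is an instance that satisfies the assumptions of Section 3 together with
$$\Lambda_i=P_i,\qquad \Gamma_i^{-1}P_i=\Pi_i=:A_i,\qquad \|\theta\|=1.$$
On a seed, the replies (1) and (3) coincide. Define the nested subspaces
$$V_0=\{0\},\qquad V_k=\operatorname{span}\{A_iv:\ i\le L,\ v\in V_{k-1}+\mathbb R\theta\}.$$

We build seeds over $\mathbb C$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$. This turns Hermitian matrices into symmetric ones and preserves norms and eigenvalues.

Let $e$ be the first basis vector of $\mathbb C^3$. Put $h_i=(0,\cos\frac{2\pi i}L,\sin\frac{2\pi i}L)$, and let $h_i^\perp$ be a real unit vector orthogonal to $e$ and $h_i$. For $p\in[\mu,1]$ and $\tau\in\mathbb C$ with $|\tau|\le\tan\beta$, set
$$u_i=\sqrt p\,e+\sqrt{1-p}\,h_i,\qquad u_i'=\sqrt{1-p}\,e-\sqrt p\,h_i.$$
In the orthonormal basis $(u_i,u_i',h_i^\perp)$, define
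$$P_i=\begin{pmatrix}1&0&0\\0&0&0\\0&0&1\end{pmatrix},\qquad
\Gamma_i^{-1}=\begin{pmatrix}1&\bar\tau&0\\ \tau&1+2|\tau|^2&0\\0&0&1\end{pmatrix}.\tag{6}$$

**Lemma B.4.** The clients (6) satisfy the mismatch and coverage assumptions, and $\Gamma_i^{-1}P_i=\Pi_i$. Put $z=p+\tau\sqrt{p(1-p)}$. There is a scalar $\gamma$, independent of $i$, such that for all $g\in\mathbb C$ and $Q\in e^\perp$,
$$A_i(ge+\gamma Q)=\big(zg+z(1-z)\,h_i^\top Q\big)e+\gamma\big(gh_i+Q-z\,(h_i^\top Q)h_i\big).\tag{7}$$

*Proof.* The upper $2\times2$ block of $\Gamma_i$ has trace $2$ and determinant $1/(1+|\tau|^2)$. Its eigenvalues are $1\pm|\tau|/\sqrt{1+|\tau|^2}$, so $\|\Gamma_i-I\|\le\delta$.

Since $L\ge3$, the $h_i$ sum to zero. Also, both $h_ih_i^\top$ and $h_i^\perp(h_i^\perp)^\top$ average to $\frac12(I-ee^\top)$. Hence
$$\tfrac1L\textstyle\sum_iP_i=p\,ee^\top+\tfrac{2-p}2(I-ee^\top)\succeq\mu I.$$

The matrix $\Gamma_i^{-1}P_i=(u_i+\tau u_i')u_i^\top+h_i^\perp(h_i^\perp)^\top$ is idempotent. It has kernel $S_i^\perp$ and range $\Gamma_i^{-1}S_i$, so it equals $\Pi_i$. It fixes $h_i^\perp$, and
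$$A_ie=ze+\gamma h_i,\qquad A_ih_i=\gamma'e+(1-z)h_i,$$
where $\gamma=\sqrt p\,(\sqrt{1-p}-\tau\sqrt p)$ and $\gamma'=\sqrt{1-p}\,(\sqrt p+\tau\sqrt{1-p})$. Direct multiplication gives $\gamma\gamma'=z(1-z)$, and (7) follows. ∎

**Lemma B.5.** If $\delta<\sqrt\mu$, there is a seed with $s\le18K$ and $\operatorname{dist}(\theta,V_K)\ge\rho^K$. If $\delta\ge\sqrt\mu$, there is a seed with $s=6$ and $\operatorname{dist}(\theta,V_K)=1$.

*Proof.* Take points $z_1,\dots,z_J\in\Omega$ and a probability vector $(\nu_j)$. Every point of $\Omega$ has the form in Lemma B.4. Form the direct sum of the corresponding blocks, and let $\theta=(\sqrt{\nu_j}\,e)_j$.

By (7) and induction on $k$, every element of $V_k$ has the form
$$\Big(\sqrt{\nu_j}\,\big(g(z_j)e+\gamma_jQ(z_j)\big)\Big)_j.$$
Here $g$ is a polynomial with $\deg g\le k$ and $g(0)=0$, and $Q$ is an $e^\perp$-valued polynomial with $\deg Q\le k-1$. Looking only at the $e$-components gives
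$$\operatorname{dist}(\theta,V_K)^2\ge\min_{f\text{ admissible}}\ \sum_j\nu_j|f(z_j)|^2.\tag{8}$$
If $\delta\ge\sqrt\mu$, then $0\in\Omega$, and we take the single point $z_1=0$.

Otherwise, let $f_*$ attain $\eta=\eta_K(\Omega)$, and let $Z=\{z\in\Omega:|f_*(z)|=\eta\}$. We claim that $0$ lies in the convex hull of
$$\big\{\big(\overline{f_*(z)}\,z^k\big)_{k=1}^K:\ z\in Z\big\}\subset\mathbb R^{2K}.$$
If not, separation gives a polynomial $g$ with $\deg g\le K$, $g(0)=0$ and $\operatorname{Re}(\overline{f_*}g)<0$ on $Z$. By compactness, $f_*+\epsilon g$ then has a smaller maximum on $\Omega$ for small $\epsilon>0$. This is a contradiction.

Carathéodory's theorem now gives $J\le2K+1$ points $z_j\in Z$ and weights $\nu_j$ such that
$$\sum_j\nu_j\overline{f_*(z_j)}\,(f-f_*)(z_j)=0$$
for every admissible $f$. By Pythagoras, the minimum in (8) is $\eta^2$, and $\eta\ge\rho^K$ by Lemma B.1. Finally, $s=6J\le18K$. ∎

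### B.4 Arbitrary Servers with Scores

**Lemma B.6.** Let $(A_i^\circ,\theta^\circ)$ be a seed in $\mathbb R^s$ with subspaces $V_k$. For the replies (1) or (3),
$$\mathcal E_K^2\ge\operatorname{dist}(\theta^\circ,V_K)^2\Big(1-C\,\frac sd\big(sK+\sqrt{sKB_0}+B_1\big)\Big).$$

*Proof.* We may assume $d\ge s$, since otherwise the bound is trivial. Choose orthonormal coordinates in which each $V_k$, for $k\le K$, is spanned by the first $s_k$ basis vectors. Put
$$n=\lfloor d/s\rfloor,\qquad h=s(K+1)+1,\qquad r=\big\lfloor\sqrt{B_0/h}\big\rfloor+1.$$
We will prove the bound with the factor $1-(5h+9\sqrt{B_0h}+8B_1)/n$. This suffices because $n\ge d/(2s)$ and $h\le3sK$. The factor is negative if $rh>n/2$, so assume $rh\le n/2$.

**The random instance.** Let $U_1,\dots,U_s$ be independent Haar orthogonal $n\times n$ matrices, and put $D=\operatorname{diag}(U_1,\dots,U_s)$. Replace each seed matrix $X\in\{\Gamma_i,P_i,A_i\}$ by $D(X\otimes I_n)D^\top$. Let
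$$\theta=D(\theta^\circ\otimes\xi),$$
where $\xi$ is an independent uniform unit vector in $\mathbb R^n$.

On the remaining $d-sn$ coordinates, take all matrices to be the identity and $\theta$ to be zero. Replies there are known to the server, so we ignore these coordinates. Client $i$ has as questions the $d$ columns of $\sqrt d\,P_i$, so that $\Lambda_i=P_i$. All assumptions of Section 3 hold.

Run the server $r$ times with the same $U=(U_j)$, using independent vectors $\xi_1,\dots,\xi_r$ and independent server randomness. All runs have the same expected squared error. They also share one $B_0$-bit string, because that string depends only on $U$.

Let $\omega$ collect the $\xi_\ell$ and the server randomness. Let $Y$ collect all side information, at most $B_0+rB_1$ bits. For fixed $(\omega,Y)$, we now simulate the runs by gradually revealing $U$.

**Exposure steps.** At each moment, the restriction of $U_j$ to some subspace $T_j\subseteq\mathbb R^n$ is known. There are two kinds of step.

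- A *forward step* chooses a unit vector $t\perp T_j$ and reveals $U_jt$.
- A *backward step* chooses a unit vector $y\perp U_jT_j$ and reveals $t=U_j^\top y$.

Either step adds $t$ to $T_j$. Suppose $U$ is Haar distributed and the choices depend only on earlier steps. By invariance, the revealed vector is then conditionally uniform on the unit sphere of $(U_jT_j)^\perp$ in a forward step, and of $T_j^\perp$ in a backward step.

**Simulating one run.** We keep a common subspace $T$, which is $\{0\}$ before the first run. Before round $k$ of a run with vector $\xi$, we maintain
$$T_j=T+\mathbb R\xi\ \text{ for }j\le s_{k-1},\qquad T_j=T\ \text{ for }j>s_{k-1}.\tag{9}$$

To *absorb* a broadcast $v=(v_1,\dots,v_s)$, process the blocks in order. If $v_j\notin U_jT_j$, make a backward step on the normalized component of $v_j$ orthogonal to $U_jT_j$. Add the revealed vector $t$ to $T$, and restore (9) by forward steps in the other blocks. Since $t$ is orthogonal to the previous $T$, this raises $\|P_T\xi\|^2$ by $\langle t,\xi\rangle^2$, where $P_T$ is the orthogonal projection onto $T$.

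After absorption, $D^\top v$ is a known vector in $\mathbb R^s\otimes T+V_{k-1}\otimes\xi$. By the definition of $V_k$, each vector
$$(A_i^\circ\otimes I_n)\big(\theta^\circ\otimes\xi+D^\top v\big)$$
is known and lies in $\mathbb R^s\otimes T+V_k\otimes\xi$. Reveal $U_j\xi$ for $s_{k-1}<j\le s_k$ by forward steps. This determines all replies of round $k$ and establishes (9) for round $k+1$.

After round $K$, absorb the output $\hat\theta$ in the same way. For $j>s_K$, we then have $U_j^\top\hat\theta_j\in T$, while $U_j^\top\theta_j=\theta_j^\circ\xi$. Therefore
$$\|\hat\theta-\theta\|^2\ge\operatorname{dist}(\theta^\circ,V_K)^2\big(1-\|P_T\xi\|^2\big).\tag{10}$$
Finally, add $\xi$ to $T$, make forward steps until every $T_j$ equals $T$, and begin the next run.

Each run makes at most $h$ backward steps and adds at most $h$ dimensions to $T$. Thus $\dim T_j^\perp\ge n-rh\ge n/2$ throughout.

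**Bound the initial overlap.** At the start of run $\ell$, the subspace $T$ depends only on $U$ and the earlier runs. It is therefore independent of $\xi_\ell$, which gives $\mathbb E\|P_T\xi_\ell\|^2\le rh/n$.

**Bound the increments.** Given $(\omega,Y)$, the law of $U$ is the Haar law conditioned on an event. Its relative entropy from the Haar law has expectation
$$H(Y\mid\omega)\le(B_0+rB_1)\log2 .$$
For each step, let $\kappa$ be the relative entropy of the revealed vector's conditional law from the uniform law on its sphere. The conditioning is on $(\omega,Y)$ and all earlier steps. Data processing and the chain rule give
$$\mathbb E\sum_{\text{steps}}\kappa\le B_0+rB_1.$$

Let $t$ be uniform on the unit sphere of an $n'$-dimensional subspace, and let $\|\xi\|\le1$. The even moments of $\sqrt{n'}\langle t,\xi\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E\,e^{n'\langle t,\xi\rangle^2/4}\le\sqrt2$. Since $n'\ge n/2$, the Donsker–Varadhan inequality shows that every backward step satisfies
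$$\mathbb E\big[\langle t,\xi\rangle^2\mid\omega,Y,\text{earlier steps}\big]\le\frac8n\Big(\kappa+\frac12\Big).$$

**Combine the bounds.** Sum over the at most $rh$ backward steps and average over the $r$ runs. The expected value of $\|P_T\xi\|^2$ in (10), averaged over runs, is at most
$$\frac{rh+4h+8B_0/r+8B_1}{n}\le\frac{5h+9\sqrt{B_0h}+8B_1}{n}.$$
The worst-case squared error is at least its average over the random instance, so (10) proves the lemma. ∎

### B.5 Proof of Theorem 4.1

Algorithm 1 has error $\|f(\bar A)\theta\|$. For $\delta<\sqrt\mu$, part 1 follows from Lemmas B.1 and B.2 with $E=\Omega$. For $\delta\ge\sqrt\mu$, take $f=1$. Lemma B.3 gives the estimates for $\rho$. Substituting the two seeds of Lemma B.5 into Lemma B.6 gives (4) and (5). ∎

### B.6 Proof of Theorem 4.2

**Part 1, lower bound.** The replies (2) depend on the instance only through $\Gamma_i^{-1}\Lambda_i\theta$ and $\Gamma_i^{-1}\Lambda_i\Gamma_i^{-1}$. We construct two instances that agree on both.

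Put $\beta'=\min\{\beta,\alpha/2\}$, so that $\alpha+2\beta'\le\pi/2$. Use the clients (6) in $\mathbb R^3$ with $\Lambda_i=P_i$, padded by identity blocks, and the following parameters.

| | $\sqrt p$ | $\tau$ | $\theta$ |
|---|---|---|---|
| First instance | $\sin\alpha$ | $\tan\beta'$ | $e$ |
| Second instance | $\sin(\alpha+2\beta')$ | $-\tan\beta'$ | $\dfrac{\sin\alpha}{\sin(\alpha+2\beta')}\,e$ |

Both instances satisfy the assumptions, by Lemma B.4. In both,
$$\Gamma_i^{-1}u_i=w_i:=\frac{\sin(\alpha+\beta')\,e+\cos(\alpha+\beta')\,h_i}{\cos\beta'}.$$
Consequently, both have
$$\Gamma_i^{-1}\Lambda_i\theta=\sin\alpha\;w_i,\qquad \Gamma_i^{-1}\Lambda_i\Gamma_i^{-1}=w_iw_i^\top+h_i^\perp(h_i^\perp)^\top$$
on the three active coordinates. No server can distinguish the two instances. On one of them, its root mean squared error is at least half the distance between the two targets. This half-distance is
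$$\frac{\cos(\alpha+\beta')\sin\beta'}{\sin(\alpha+2\beta')}\ge\frac{\cos(3\pi/8)\cdot\frac12\min\{\delta,\sqrt\mu\}}{2\sqrt\mu}\ge\frac1{11}\min\Big\{1,\frac\delta{\sqrt\mu}\Big\}.$$

**Part 1, upper bound.** If $\delta>\sqrt\mu/2$, output $0$. Otherwise, use $d+1$ rounds to learn every $\Gamma_i^{-1}\Lambda_i\theta$ and $\Gamma_i^{-1}\Lambda_i\Gamma_i^{-1}$. With $E_i$ as in Lemma B.2, define
$$Rv=L^{-1/2}\big(\Lambda_i^{1/2}(I+E_i)v\big)_{i\le L},\qquad y=L^{-1/2}\big(\Lambda_i^{1/2}\theta\big)_{i\le L}.$$
The server knows $R^\top R$ and $R^\top y$, and it outputs the minimizer of $\|Rv-y\|$. We have $\|Rv\|\ge(\sqrt\mu-\delta)\|v\|$ for all $v$, and $\|R\theta-y\|\le\delta$. The error is therefore at most $\delta/(\sqrt\mu-\delta)\le2\delta/\sqrt\mu$.

**Part 2.** Lemmas B.5 and B.6 apply to the replies (3), which gives (4) and (5). For the upper bound, let $f$ be the polynomial from Lemma B.1 for $E=\Omega'$. Run Algorithm 1 with $z\mapsto f((1-\delta^2)z)$. By Lemmas B.2 and B.3, its error is at most $3\rho(\Omega')^K\le3e^{-K(\sqrt\mu-\delta)/8}$. ∎
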